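\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Xp}{\mathcal{X}_{paths}}
\newcommand{\Xs}{\mathcal{X}_{surf}}
\newcommand{\supp}{\operatorname{supp}}

\title{Smooth Parametrization Invariant Gaussian Processes See Only\\ Signatures of Paths and Currents of Closed Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian processes (GPs) with signature covariances can be made invariant to the parametrization of a path, and are then also blind to its tree-like parts. We prove that this blindness is forced. Consider any GP that is mean-square Fr\'echet differentiable in the bounded variation norm. Two paths with the same signature can always be reparametrized so that their GP values are arbitrarily close in mean square. An invariant GP of this kind is therefore a function of the signature. We then treat smooth data indexed by a compact connected oriented manifold of dimension $n\ge2$. Here every invariant feature of class $C^{n+1}$ is a function of the boundary values and the current, that is, of single integrals of differential forms. One continuous derivative suffices to compare piecewise flat data. Hence no smooth invariant construction can extract more from the interior of a surface than its current. Differentiability is required at all inputs, including degenerate ones, but no algebraic structure is assumed.
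\end{abstract}

\section{Introduction}
The label of a trajectory, an image or a shape often does not depend on how the object is parametrized. A prior should be able to express this. It should also be differentiable in its input, since gradients must pass through it when one optimizes inducing inputs or trains a network underneath it. Three lines of work bear on these two requirements.

\paragraph{Alignment approaches.}
Dynamic time warping and elastic shape distances \citep{Sri11} remove the parametrization by optimizing over it. The resulting functions are not differentiable everywhere. Smoothed versions \citep{CB17} restore differentiability and give up exact invariance.

\paragraph{Signature approaches.}
The signature of a path \citep{Chen58} is both smooth and invariant. It yields kernels \citep{KO19}, and \citet{TO20} use it to build scalable GPs. They ask for a prior on the parametrization invariant functions. What they obtain is a prior on the functions that are invariant under the coarser relation of tree-like equivalence \citep{HL10}, and they regard the difference as immaterial for applications. The difference can be large: a scalar path is tree-like equivalent to a straight segment. One may therefore ask whether a better covariance would close the gap.

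\paragraph{Multi-parameter approaches.}
Several signatures have been proposed for images and surfaces. Those of \citet{GLNO22} and \citet{DEHT24} use the coordinate axes, and are not invariant under general changes of parameter. The surface signature of \citet{Kap15}, see also \citet{LO23}, is invariant and is built from non-commutative higher algebra. A much simpler invariant, used in shape analysis, is the current \citep{VG05}. Here the question is how much a smooth invariant of a surface can see at all.

\paragraph{Our contribution.}
We answer both questions without any assumption on how the covariance is constructed.
\begin{enumerate}
\item[(i)] Two paths of bounded variation have the same signature if and only if no differentiable Hilbert space valued feature keeps their reparametrizations a positive distance apart (Theorem~\ref{thm:paths}). Consequently, GPs that are linear in the signature are dense among all differentiable invariant GPs, uniformly on compact sets.
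\item[(ii)] On a compact connected oriented manifold of dimension $n\ge2$, two smooth maps with the same boundary values are separated by an invariant $C^{n+1}$ feature if and only if their currents differ (Theorem~\ref{thm:surf}). For piecewise flat maps the same holds for $C^1$ features.
\end{enumerate}

The closest earlier classifications assume algebraic structure. \citet{DET20} show that the \emph{polynomial} features of a time series that are invariant under translations and repeated observations are iterated sums. \citet{Bar91} shows that smooth \emph{multiplicative} functions of loops are holonomies, and assumes from the start that retracings are ignored. For surfaces, \citet{BL25} prove that the surface signature determines a \emph{piecewise linear} surface up to translation and thin homotopy, that is, homotopy that sweeps out no volume. We derive the insensitivity to retracings and folds from differentiability, and we cover all smooth maps, whose images need not be triangulable.

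Some of our tools are borrowed. Theorem~\ref{thm:paths} is in the spirit of the results of \citet{Kur54} on the scarcity of differentiable functions on $\ell^1$ and $C[0,1]$, and uses an ordering argument as in \citet{BB76}. Probing a functional with a small bubble imitates the loop derivative of gauge theory \citep{GP96}. The use of the Hurewicz theorem in the piecewise flat case follows \citet{BL25}.

\section{Background and Notation}\label{sec:background}
A centered GP $f=(f_x)$ with covariance $k$ is a map $x\mapsto f_x$ into the Hilbert space $L^2(\mathbb P)$. We write
\[
d_k(x,y)^2:=\E|f_x-f_y|^2=k(x,x)-2k(x,y)+k(y,y).
\]
If $d_k(x,y)=0$, then $f_x=f_y$ almost surely under the prior and under every posterior obtained from a likelihood. No amount of data lets the model tell $x$ from $y$.

\paragraph{Paths.}
Let $\Xp$ be the Banach space of continuous $x:[0,1]\to\R^d$ with $x(0)=0$ and finite length $\|x\|:=\|x\|_{bv}$. A reparametrization is an increasing homeomorphism $\rho$ of $[0,1]$. The untruncated signature is
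\[
\Phi(x):=\Big(\int_{0<t_1<\dots<t_m<1}dx(t_1)\otimes\cdots\otimes dx(t_m)\Big)_{m\ge0}.
\]
Its coordinates are continuous invariant polynomials on $\Xp$, and their linear span is an algebra. We use the following form of the uniqueness theorem \citep{HL10,BGLY16}. If $\Phi(x)=\Phi(y)$, there are a real tree $T$ and continuous maps $\psi:T\to\R^d$ and $\phi_x,\phi_y:[0,1]\to T$ such that
\begin{equation}\label{eq:tree}
x=\psi\circ\phi_x,\qquad y=\psi\circ\phi_y,\qquad \phi_x(0)=\phi_y(0),\qquad \phi_x(1)=\phi_y(1).
\end{equation}

\paragraph{Surfaces.}
Let $\cM$ be a compact connected oriented smooth manifold of dimension $n\ge2$, with possibly empty boundary. Examples are a disc, a sphere and a torus. We call the elements of $\Xs:=C^\infty(\cM,\R^d)$ surfaces, whatever the value of $n$. They need not be injective or immersed. A reparametrization is a diffeomorphism of $\cM$ that is isotopic to the identity through diffeomorphisms fixing $\partial\cM$ pointwise. In both settings, $F$ is \emph{invariant} if $F(x\circ\rho)=F(x)$ for all $x$ and all reparametrizations $\rho$.

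The \emph{current} of $x\in\Xs$ is the linear functional
\[
[x](\omega):=\int_\cM x^*\omega
\]
on continuous $n$-forms $\omega$ on $\R^d$. By Weierstrass' theorem it is determined by the \emph{moments}
\begin{equation}\label{eq:moments}
\int_\cM x_1^{\alpha_1}\cdots x_d^{\alpha_d}\,dx_{i_1}\wedge\dots\wedge dx_{i_n}.
\end{equation}

We call $x\in\Xs$ \emph{piecewise flat} if every point of $\cM$ has a neighbourhood that $x$ maps into an affine subspace of dimension at most $n$. A mesh with vertex positions $p_i$ gives such a map $\sum_i\beta_ip_i$, where $(\beta_i)$ is a smooth partition of unity subordinate to the open stars of the vertices.

\paragraph{Differentiability.}
On $\Xp$, differentiable means Fr\'echet differentiable at every point. The derivative need not be continuous. A GP is called differentiable if $x\mapsto f_x\in L^2(\mathbb P)$ is.

On $\Xs$, a function $F$ is $C^r$ if the iterated directional derivatives $D^jF(x)[v_1,\dots,v_j]$, $0\le j\le r$, exist and are jointly continuous in the $C^\infty$ topology. They are then symmetric and multilinear, and the chain rule and Taylor's formula hold \citep{Ham82}. This condition is implied by $r$-fold continuous Fr\'echet differentiability in any H\"older or Sobolev norm.

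\section{From differentiable covariances to signatures}
Our first result does not assume invariance. It gives a precise sense in which tree-like equivalence and reparametrization are the same relation.

\begin{theorem}\label{thm:paths}
For $x,y\in\Xp$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\Phi(x)=\Phi(y)$.
\item[(ii)] Every differentiable map $F$ from $\Xp$ into a Hilbert space satisfies
\[
\inf_{\rho,\rho'}\,|F(x\circ\rho)-F(y\circ\rho')|=0,
\]
where the infimum is over reparametrizations.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:paths}. A short closed loop, run quickly at a well-chosen time, changes $F$ by much less than its length. A tree can be grown out of short closed loops whose lengths add up to a finite total, so the accumulated change can be made as small as we like.

\paragraph{Exact and approximate invariance.}
We measure the sensitivity of a GP to parametrization by $\operatorname{osc}_k(x):=\sup_\rho d_k(x,x\circ\rho)$.

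\begin{corollary}\label{cor:paths}
Let $f$ be a differentiable centered GP on $\Xp$ with covariance $k$.
\begin{enumerate}
\item[(i)] If $\Phi(x)=\Phi(y)$, then $d_k(x,y)\le\operatorname{osc}_k(x)+\operatorname{osc}_k(y)$.
\item[(ii)] Suppose $f$ is invariant. Then $k(x,y)$ is a function of $\Phi(x)$ and $\Phi(y)$. For every compact $K\subset\Xp$ and $\epsilon>0$ there is a centered Gaussian tensor sequence $\ell=(\ell_0,\dots,\ell_M)$, jointly Gaussian with $f$, such that
\[
\sup_{x\in K}\E\,|f_x-\langle\ell,\Phi(x)\rangle|^2<\epsilon .
\]
\end{enumerate}
\end{corollary}

The bound in (i) does not involve the size of the derivative, so a steeper model cannot evade it. Part (ii) is a converse to the construction of \citet{TO20}, provided the levels $\ell_m$ are allowed to be correlated.

\section{From signatures to currents}
Theorem~\ref{thm:paths} identifies the signature as the information that differentiable invariants can see. This description makes no reference to an order on the index set, so it can be used to find the counterpart for surfaces.

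\begin{theorem}\label{thm:surf}
Let $\cM$ be compact, connected and oriented of dimension $n\ge2$, and let $F:\Xs\to\R$ be invariant. Suppose that $x=y$ on $\partial\cM$ and $[x]=[y]$. Then $F(x)=F(y)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $F$ is $C^{n+1}$;
\item[(ii)] $F$ is $C^1$, and $x$ and $y$ are piecewise flat.
\end{enumerate}
\end{theorem}

Conversely, surfaces with different currents are separated by one of the moments \eqref{eq:moments}, which are smooth and invariant. Table~\ref{tab:compare} compares the two settings.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
& Paths & Closed surfaces, $n\ge2$\\
\midrule
Assumed regularity & differentiable & $C^{n+1}$\\
What invariant features see & signature $\Phi(x)$ & current $[x]$\\
Coordinates & iterated integrals & single integrals\\
Dense family of GPs & linear in $\Phi(x)$ & polynomial in the moments\\
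\bottomrule
\end{tabular}
\caption{Invariant features of paths and of closed surfaces}
\label{tab:compare}
\end{table}

\paragraph{The gradient of an invariant feature.}
Part (i) rests on a formula for the gradient.

\begin{theorem}\label{thm:grad}
Let $\cM$ be as in Theorem~\ref{thm:surf}, and let $F:\Xs\to\R$ be invariant and $C^{n+1}$. For every $x\in\Xs$ there is a continuous $(n+1)$-form $\Omega_x$ on $\R^d$ such that, for all $v\in\Xs$ that vanish near $\partial\cM$,
\begin{equation}\label{eq:grad}
DF(x)[v]=\int_\cM\Omega_x(x(u))\big(v(u),\partial_1x(u),\dots,\partial_nx(u)\big)\,du .
\end{equation}
The integrand is written in oriented local coordinates.
\end{theorem}

For embedded shapes it is classical that only normal displacements contribute to a gradient \citep{DZ11}. Formula \eqref{eq:grad} holds at every smooth map, and $\Omega_x$ is evaluated at the position $x(u)$, with no other dependence on $u$. So two sheets that overlap with opposite orientations cancel, however far apart they lie in $\cM$.

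The proof has three steps. One derivative already forces $F$ to ignore folds (Appendix~\ref{app:fold}). Any local change of $x$ can then be traded for a bubble attached to $x$ by a thread. Moving the thread sweeps out a two-dimensional set, which costs nothing when $n\ge2$, so the point of attachment is irrelevant (Appendix~\ref{app:currents}). For paths this last step fails, and the order of events survives.

\begin{corollary}\label{cor:surf}
Let $\cM$ be as above with empty boundary. Let $f$ be a centered GP on $\Xs$ with continuous covariance $k$, such that each $k(\cdot,z)$ is invariant and $C^{n+1}$. Then $[x]=[y]$ implies $f_x=f_y$ almost surely. On every compact set, $f$ is a uniform mean-square limit of polynomials in the moments \eqref{eq:moments} with centered Gaussian coefficients.
\end{corollary}

\section{Examples}
\paragraph{Few channels.}
For $d=1$ the signature is a function of $x(1)$. An invariant differentiable GP on univariate paths therefore sees only the endpoint, whatever static kernel or network is used to build it. For $d\le n$, every surface is piecewise flat, and its current is determined by its boundary values by Stokes' theorem. Hence an invariant $C^1$ feature of grey-scale images on a disc ignores the entire interior.

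\paragraph{Cancellation without folds.}
Let $x:S^2\to\R^d$ satisfy $x(-u)=x(u)$, an example of the kind considered by \citet{BL25}. The antipodal map reverses orientation, so $[x]=0$. Every invariant $C^3$ feature takes the same value on $x$ as on a constant map. This is so even when $x$ is an immersion, such as the double cover of Boy's surface.

\paragraph{A covariance that separates as much as possible.}
Let $\kappa$ be the RBF kernel and $Jx:=\partial_1x\wedge\dots\wedge\partial_nx$. The covariance
\[
k(x,y)=\int_\cM\int_\cM\kappa(x(u),y(u'))\,\langle Jx(u),Jy(u')\rangle\,du\,du'
\]
of \citet{VG05} is smooth and invariant. Since $\kappa$ is strictly positive definite on finite signed measures, $d_k(x,y)=0$ only if $[x]=[y]$. For closed $\cM$ it thus separates every pair that any GP in Corollary~\ref{cor:surf} separates.

\paragraph{The hypotheses are needed.}
Length and area are invariant and locally Lipschitz, and they are smooth functions on the set of smooth immersions. They detect retracings and folds. So one cannot drop differentiability at degenerate inputs, such as paths that pause. Nor can reparametrizations be replaced by repetitions of observations: the sum of squared increments of a sequence ignores repetitions and detects retracings.

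\section{Conclusion}
Under the differentiability assumptions above, invariance determines what a model can see. On paths it sees the signature, so the loss of tree-like parts is shared by all competitors of signature covariances. On closed surfaces it sees the current. To see more, a model must give up smoothness or some invariance, for instance by keeping the coordinate axes or by adding the parameter as a channel.

Three questions remain open. We do not know whether $C^1$ suffices in Theorem~\ref{thm:surf} for all smooth maps. We only compare surfaces with identical boundary values. Finally, we treat approximate invariance only for paths.

\newpage
\appendix
\noindent\textbf{\large Supplementary material}

\section{Paths}\label{app:paths}
In Theorem~\ref{thm:paths}, (ii) implies (i) by taking for $F$ a signature coordinate. For the converse we may assume that $x$ and $y$ are Lipschitz, since every path has a Lipschitz reparametrization.

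\subsection{Orbits}
For a Lipschitz path $z$, let $\cO(z)$ be the closure in $\Xp$ of the set of $z\circ\rho$ with $\rho$ a bi-Lipschitz reparametrization. Its elements are absolutely continuous and have length $\|z\|$. Reparametrizations act by isometries, so two such sets are equal or disjoint.

\begin{lemma}\label{lem:orbit}
Lipschitz paths with the same constant-speed parametrization have the same set $\cO$.
\end{lemma}
\begin{proof}
Write $z=w\circ\sigma$, where $w$ has constant speed and $\sigma$ is a Lipschitz nondecreasing surjection of $[0,1]$. The maps $\sigma_\delta=(1-\delta)\sigma+\delta\,\mathrm{id}$ are bi-Lipschitz, and $\|w\circ\sigma_\delta-w\circ\sigma\|\to0$ as $\delta\downarrow0$. This is clear for $w\in C^1$. It extends to Lipschitz $w$ by density, because composition with $\sigma$ or $\sigma_\delta$ preserves the norm. Thus $z\in\cO(w)$.
\end{proof}

\subsection{Pruning a tree}
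Take a factorization \eqref{eq:tree}, write $\phi=\phi_x$, and let $\gamma$ be the unit-speed arc in $T$ from $\phi(0)$ to $\phi(1)$. Let $\gamma(a(t))$ be the point of this arc nearest to $\phi(t)$, and put
\[
\bar a(t)=\max_{[0,t]}a,\qquad p(t)=\gamma(\bar a(t)),\qquad g(t)=\operatorname{dist}(p(t),\phi(t)).
\]
The function $g$ is continuous and $g(0)=g(1)=0$. In a real tree, the projection onto a closed subtree is locally constant off that subtree. If $g(t)>0$, then either $a(t)<\bar a(t)$ or $\phi(t)$ lies off the arc. In both cases $p$ is constant near $t$.

For $0\le s\le\max g$, let $\phi_s(t)$ be the projection of $\phi(t)$ onto the closed ball of radius $s$ around $p(t)$, and set $x_s=\psi\circ\phi_s$. Then $x_s=x$ on $\{g\le s\}$, and $x_s$ is constant on the closure of each component of $\{g>s\}$. In particular $x$ has zero increment over these components. Hence
\begin{equation}\label{eq:prune}
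x_s(t)=\int_0^t\dot x\,1_{\{g\le s\}},\qquad \|x_{s'}-x_s\|=\|x_{s'}\|-\|x_s\|\quad(s\le s').
\end{equation}

The map $s\mapsto x_s$ is continuous in the uniform norm, because $\phi_s(t)$ is $1$-Lipschitz in $s$ and lies in the compact subtree $\phi([0,1])$. By \eqref{eq:prune} it has one-sided limits in $\Xp$. It is therefore continuous in $\Xp$. It ends at $x$, and it starts at $x_0=\psi\circ\gamma\circ\bar a$, a monotone traversal of $\psi\circ\gamma$. The same construction for $y$ uses the same arc $\gamma$. By Lemma~\ref{lem:orbit},
\begin{equation}\label{eq:common}
\cO(x_0)=\cO(y_0).
\end{equation}

\subsection{Growing it back}
\begin{lemma}\label{lem:grow}
Let $F$ be a differentiable map from $\Xp$ into a Hilbert space. For $z_0\in\cO(x_0)$ and $\eta>0$ there is $z\in\cO(x)$ with $|F(z)-F(z_0)|\le\eta\|x\|$.
\end{lemma}
\begin{proof}
The set $\cC=\bigcup_s\cO(x_s)$ is closed, since $s\mapsto x_s$ is continuous on a compact interval. Define a partial order on $\cC$ by declaring $z\preceq z'$ if
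\[
\|z'-z\|\le2(\|z'\|-\|z\|)\quad\text{and}\quad|F(z')-F(z)|\le\eta(\|z'\|-\|z\|).
\]
Along a chain the length is increasing and bounded by $\|x\|$. So a chain is a Cauchy net, and its limit is an upper bound. By Zorn's lemma there is a maximal $z\succeq z_0$, say $z\in\cO(x_s)$. If $\|z\|=\|x\|$, then $x_s=x$ by \eqref{eq:prune} and we are done.

Suppose that $\|z\|<\|x\|$, and let $L=DF(z)$. Choose $s'>s$ with $m:=\|x_{s'}\|-\|x_s\|$ positive and so small that
\[
|F(z+v)-F(z)-Lv|\le\eta\|v\|/4\qquad\text{for }\|v\|\le2m .
\]
Given $\delta>0$, choose a bi-Lipschitz $\rho$ with $\|x_s\circ\rho-z\|\le\delta$. Let $J_i$ be the components of $\{g\circ\rho>s\}$. The path $x_s\circ\rho$ is constant on each $J_i$, and
\[
(x_{s'}-x_s)\circ\rho=\sum_ie_i,\qquad\sum_i\|e_i\|=m,
\]
where $e_i$ is Lipschitz and vanishes outside $J_i$.

Hilbert spaces have the Radon--Nikodym property. Hence $Lv=\int_0^1h(t)\dot v(t)\,dt$ for absolutely continuous $v$, where $h$ is bounded and strongly measurable, and almost every $t$ is a Lebesgue point of $h$ \citep{DU77}. Pick a Lebesgue point $t_i\in J_i$. Let $e_i^r$ be the loop $e_i$ with its time interval compressed affinely to $[t_i,t_i+r]\subset J_i$. Since $\int\dot e_i^r=0$ and $|\dot e_i^r|=O(1/r)$,
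\[
Le_i^r=\int_{t_i}^{t_i+r}(h(t)-h(t_i))\,\dot e_i^r(t)\,dt\longrightarrow0\qquad(r\to0).
\]
Compress finitely many of the loops, so that the remaining ones have small total length. This gives a sum $e$ with $\|e\|=m$ and $|Le|\le\delta$. By Lemma~\ref{lem:orbit}, the path $z'=x_s\circ\rho+e$ lies in $\cO(x_{s'})$. For small $\delta$,
\[
\|z'-z\|\le m+\delta\le2m,\qquad|F(z')-F(z)|\le\eta m/2+(1+\|L\|)\delta\le\eta m .
\]
Since $\|z'\|-\|z\|=m>0$, this contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
By \eqref{eq:common}, we can apply Lemma~\ref{lem:grow} to $x$ and to $y$ with the same $z_0$. We obtain $z\in\cO(x)$ and $z'\in\cO(y)$ with $|F(z)-F(z')|\le\eta(\|x\|+\|y\|)$. The claim follows because $F$ is continuous and $\eta$ is arbitrary.
\end{proof}

\section{Folds}\label{app:fold}
In Appendices~\ref{app:fold} to~\ref{app:flat}, $F:\Xs\to\R$ is invariant and at least $C^1$. Differentiating the invariance gives
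\begin{equation}\label{eq:inv}
DF(x\circ\rho)[v\circ\rho]=DF(x)[v],\qquad DF(x)[dx(\xi)]=0
\end{equation}
for reparametrizations $\rho$ and vector fields $\xi$ supported in the interior of $\cM$.

\subsection{Pauses}\label{app:pause}
Fix a smooth nondecreasing $\pi:\R\to\R$ with $\pi=0$ on $[-1,1]$ and $\pi(s)=s$ for $|s|\ge2$. In a collar $\partial\cM\times[0,3)$ define $c(u,s)=(u,\pi(s))$, and extend $c$ by the identity. This map is a $C^\infty$ limit of reparametrizations. Passing from $x$ to $x\circ c$ therefore preserves $F(x)$ and $[x]$. It also preserves piecewise flatness. In Theorem~\ref{thm:surf} we may thus assume that $x=y$ on a neighbourhood of $\partial\cM$.

\subsection{The folding lemma}
\begin{lemma}\label{lem:fold}
Let $U$ be open in the interior of $\cM$. Suppose that $x=Q\circ\sigma$ on $U$, with $\sigma:U\to\R^n$ and $Q:\R^n\to\R^d$ smooth. Then $DF(x)[dQ(\sigma)\zeta]=0$ for all $\zeta\in C_c^\infty(U,\R^n)$.
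\end{lemma}
\begin{proof}
By a partition of unity we may take $U$ to be a coordinate ball. If $\sigma'=\sigma$ off a compact subset of $U$, let $x'$ equal $Q\circ\sigma'$ on $U$ and $x$ elsewhere. Define a distribution on $U$ by
\[
T_{\sigma'}[\zeta]=DF(x')[dQ(\sigma')\zeta].
\]
This is jointly continuous in $(\sigma',\zeta)$ when the supports of $\sigma'-\sigma$ and $\zeta$ stay in a fixed compact set. By \eqref{eq:inv}, $T_{\sigma'}$ vanishes on the set where $\det d\sigma'\ne0$, and
\begin{equation}\label{eq:equiv}
T_{\sigma'\circ\rho}[\zeta\circ\rho]=T_{\sigma'}[\zeta]
\end{equation}
for reparametrizations $\rho$ supported in $U$.

\emph{Reduction to a hypersurface.} Let $V$ be a ball with closure in $U$. We show that $T_\sigma=0$ on $V$. By continuity we may assume that on $V$ the map $\sigma$ is a polynomial and $J=\det d\sigma$ is not identically zero. Suppose that $S=V\cap\supp T_\sigma$ is not empty. The polynomial $J$ vanishes on $S$, and one of its partial derivatives is a nonzero constant. Take a derivative $\partial_i\partial^\beta J$ of least order that does not vanish identically on $S$. Then $\partial^\beta J$ vanishes on $S$ and has nonzero gradient at some $u_0\in S$. So there are coordinates $(s,u')\in W=(-3,3)^n$ on a neighbourhood of $u_0$ in $V$ with
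\[
u_0=0,\qquad S\cap W\subset\{s=0\}.
\]

\emph{Pausing on the hypersurface.} Choose $\theta\in C_c^\infty((-2,2)^{n-1},[0,1])$ equal to $1$ on $[-1,1]^{n-1}$. For $\lambda\in[0,1]$ put
\[
c_\lambda(s,u')=\big(s+\lambda\theta(u')(\pi(s)-s),\,u'\big),
\]
extended by the identity. For $\lambda<1$ this is a reparametrization that preserves $W$ and $\{s=0\}$. By \eqref{eq:equiv}, $T_{\sigma\circ c_\lambda}$ vanishes on $W\setminus\{s=0\}$. By continuity, so does $T_{\sigma\circ c_1}$.

On $W_0=(-1,1)^n$ we have $c_1(s,u')=(0,u')$. Hence $\sigma\circ c_1$ is unchanged by the flow of any vector field $g\,\partial_s$ with $g\in C_c^\infty(W_0)$. By \eqref{eq:equiv}, these flows preserve the support of $T_{\sigma\circ c_1}$. They can move any point of $W_0\cap\{s=0\}$ off the hypersurface, so this support misses $W_0$. Therefore $T_{\sigma\circ c_1}=0$ on $(-3,3)\times(-1,1)^{n-1}$.

If $\zeta$ is supported in $W_0$, then $\zeta\circ c_1$ is supported in the latter set, and
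\[
T_\sigma[\zeta]=\lim_{\lambda\uparrow1}T_{\sigma\circ c_\lambda}[\zeta\circ c_\lambda]=T_{\sigma\circ c_1}[\zeta\circ c_1]=0 .
\]
This contradicts $u_0\in S$.
\end{proof}

\begin{definition}
A smooth homotopy $(x_t)$ in $\Xs$ is \emph{folding} if it is stationary near $\partial\cM$ and, locally in $(t,u)$, has the form $x_t(u)=Q(\sigma(t,u))$ with smooth maps $\sigma$ into $\R^n$ and $Q:\R^n\to\R^d$.
\end{definition}

The local condition holds automatically wherever the homotopy is stationary. For a folding homotopy, a partition of unity writes $\partial_tx_t$ as a sum of variations covered by Lemma~\ref{lem:fold}. Hence \emph{$F$ is constant along folding homotopies}. Applying this to the moments shows that the current is constant as well.

\section{Gradients and currents}\label{app:currents}
\subsection{Bubbles}
Let $B_r\subset\R^n$ be the open ball of radius $r$. Fix $\theta_r\in C_c^\infty(B_{r+1},[0,1])$ equal to $1$ near $\bar B_r$. A \emph{chart} is an orientation preserving embedding $e$ of $\bar B_8$ into the interior of $\cM$. Since $\cM$ is connected, any two charts are joined by a smooth path of charts \citep[Chapter~8]{Hir76}.

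For $q\in C^\infty(\bar B_8,\R^d)$ and $w\in C_c^\infty(B_1,\R^d)$, define the \emph{bubble}
\[
b(q,w)(u)=w(u)+\theta_3(u)\,q(\theta_1(u)u).
\]
It is linear in $(q,w)$, is supported in $B_4$, and equals $q+w$ on $B_1$. Moving outwards, it folds back along $q$ to $q(0)$ and then follows a segment to the origin.

For a smooth $n$-form $\omega$ we have $\int b(q,0)^*\omega=0$. Indeed, outside $B_2$ the map has rank at most $1<n$. The integral over $B_3$ vanishes by Stokes' theorem, since $q^*\omega$ is exact and $\theta_1(u)u=0$ near $\partial B_3$. It follows that, for all continuous $\omega$,
\begin{equation}\label{eq:bubble}
\int b(q,w)^*\omega=\int_{B_1}\big((q+w)^*\omega-q^*\omega\big).
\end{equation}

Given $x\in\Xs$, a chart $e$ and $z\in C_c^\infty(B_4,\R^d)$, we attach $z$ to $x$ by setting
\[
(x\#_ez)(e(u))=z(u)+(1-\theta_4(u))\;x\big(e((1-\theta_6(u))u)\big),
\]
and $x\#_ez=x$ outside $e(B_7)$. Functions such as $w\circ e^{-1}$ are extended by zero.

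\begin{lemma}\label{lem:attach}
\leavevmode
\begin{enumerate}
\item[(i)] $F(x\#_ez)$ does not depend on the chart $e$.
\item[(ii)] $F(x\#_eb(x\circ e,w))=F(x+w\circ e^{-1})$.
\item[(iii)] $F(x\#_e0)=F(x)$ and $[x\#_e0]=[x]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $e_t$ be a smooth path of charts. We check that $x\#_{e_t}z$ is folding. On $e_t(B_4)$ it equals $z\circ e_t^{-1}$. Outside $e_t(\bar B_5)$ it is $x$ composed with a smooth $\cM$-valued map. On $e_t(B_6\setminus\supp z)$ it factors through the map $(a,t)\mapsto a\,x(e_t(0))$ of two real variables. This is allowed because $n\ge2$.

(ii) Put $q=x\circ e$. In the chart, $x\#_eb(q,w)$ equals $w(u)+A(u)\,q(P(u)u)$, where
\[
A=\theta_3+1-\theta_4,\qquad P=\theta_1+1-\theta_6 .
\]
First deform $A$ linearly to $1$. This only affects a compact subset of $\{2<|u|<6\}$, where all values lie in $\R q(0)$. Then deform $P$ linearly to $1$. This is stationary on $B_1$ and outside $B_7$, and it factors through $q$ away from $\supp w$. Both homotopies are folding, and they end at $q+w$.

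(iii) Use the same two homotopies with $w=0$, $A=1-\theta_4$ and $P=1-\theta_6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grad}}
Fix $x$ and put $G(z)=F(x\#_ez)$. By Lemma~\ref{lem:attach}(i), $G$ does not depend on $e$. Fix $\chi\in C_c^\infty(B_1)$ with $\int\chi=1$. For $a\in\R^d$ define
\[
\Lambda_a(q)=\frac{d}{d\epsilon}\Big|_{\epsilon=0}G(b(q,\epsilon\chi a)).
\]
The map $(q,\epsilon)\mapsto x\#_eb(q,\epsilon\chi a)$ is continuous and affine. So $\Lambda_a$ is a $C^n$ function of $q$, and it is linear in $a$. By Lemma~\ref{lem:attach}(ii),
\begin{equation}\label{eq:probe}
DF(x)[(\chi a)\circ e^{-1}]=\Lambda_a(x\circ e)\qquad\text{for every chart }e .
\end{equation}

\emph{Derivatives at a constant map.} Let $p\in\R^d$, and let $V$ be a subspace of dimension at most $n$ that contains $a$. If $q$ takes values in $p+V$, then $\Lambda_a(q)=0$. This is Lemma~\ref{lem:fold} for the map $x\#_eb(q,0)$ on $U=e(B_1)$, with $Q$ an affine map onto $p+V$. Consequently, for scalar functions $g_i$ and vectors $a_i$,
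\begin{equation}\label{eq:vanish}
D^j\Lambda_{a_0}(p)[g_1a_1,\dots,g_ja_j]=0\qquad\text{if }\dim\operatorname{span}(a_0,\dots,a_j)\le n .
\end{equation}
By multilinearity, $D^j\Lambda_a(p)=0$ for $0\le j<n$. Let $\xi_1,\dots,\xi_n$ be the coordinate functions on $\R^n$, and set
\[
\Omega_x(p)(a_0,\dots,a_n)=D^n\Lambda_{a_0}(p)[\xi_1a_1,\dots,\xi_na_n].
\]
This is continuous in $p$ and multilinear in the $a_i$. It is alternating by \eqref{eq:vanish}. For a linear map $A=\sum_i\xi_ia_i$, expand $D^n\Lambda_a(p)[A,\dots,A]$. Terms with a repeated index vanish by \eqref{eq:vanish}, and the others agree by symmetry. Thus
\begin{equation}\label{eq:top}
D^n\Lambda_a(p)[A,\dots,A]=n!\,\Omega_x(p)(a,a_1,\dots,a_n).
\end{equation}

\emph{Shrinking the chart.} Let $e$ be a chart and $q=x\circ e$. For $u\in\bar B_1$ and small $h>0$, the map $\xi\mapsto e(u+h\xi)$ is again a chart. Write
\[
q(u+h\xi)=q(u)+h\,r_{u,h}(\xi),\qquad r_{u,h}(\xi)=\int_0^1dq(u+sh\xi)\xi\,ds .
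\]
Then $r_{u,h}\in C^\infty(\bar B_8,\R^d)$ depends continuously on $(u,h)$, including at $h=0$, where it is the linear map $dq(u)$. Taylor's formula at the constant map $q(u)$ gives
\[
h^{-n}\Lambda_a(q(u+h\,\cdot))=\int_0^1\frac{(1-s)^{n-1}}{(n-1)!}\,D^n\Lambda_a\big(q(u)+sh\,r_{u,h}\big)[r_{u,h},\dots,r_{u,h}]\,ds .
\]
By \eqref{eq:top}, the right side tends to $\Omega_x(q(u))(a,\partial_1q(u),\dots,\partial_nq(u))$ as $h\to0$, uniformly in $u$. By \eqref{eq:probe}, the left side is the distribution $g\mapsto DF(x)[(ga)\circ e^{-1}]$ tested against $h^{-n}\chi((\cdot-u)/h)$. As a function of $u$ it is a mollification of this distribution, and so it converges to it.

This proves \eqref{eq:grad} for $v$ supported in $e(B_1)$. The form $\Omega_x$ is the same for all charts, so a partition of unity gives the general case. \qed

\subsection{Proof of Theorem~\ref{thm:surf}(i)}
We join $x$ to $y$ by a path along which \eqref{eq:grad} vanishes. By Section~\ref{app:pause} and Lemma~\ref{lem:attach}(iii), we may assume that $x=y$ near $\partial\cM$ and that $x=y=0$ on $e(B_4)$ for some chart $e$. Using a partition of unity, write
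\[
y-x=\sum_{j=1}^Nw_j\circ e_j^{-1},
\]
where $w_j\in C_c^\infty(B_1,\R^d)$ and the images of the charts $e_j$ avoid $e(\bar B_3)$. Put $x_j=x+\sum_{i\le j}w_i\circ e_i^{-1}$ and $q_j=x_{j-1}\circ e_j$. Choose orientation \emph{reversing} embeddings $\iota_j:\bar B_4\to e(B_3)$ with disjoint images. For $s\in[0,1]$ and $t\in[0,1]^N$ define
\[
z_t=\sum_jb(q_j,t_jw_j)\circ\iota_j^{-1},\qquad X_{s,t}=x+\sum_jt_j\,w_j\circ e_j^{-1}+s\,z_t .
\]
Then $X_{0,\mathbf 0}=x$ and $X_{0,\mathbf 1}=y$. By \eqref{eq:bubble},
\begin{equation}\label{eq:null}
[z_{\mathbf 0}]=0,\qquad[z_{\mathbf 1}]=-\sum_j([x_j]-[x_{j-1}])=[x]-[y]=0 .
\end{equation}

\emph{Changing $s$.} Let $t\in\{\mathbf 0,\mathbf 1\}$. The variation $z_t$ is supported in $e(B_3)$, where $X_{s,t}=sz_t$. Theorem~\ref{thm:grad} gives
\[
\partial_sF(X_{s,t})=[z_t](\omega),\qquad\omega(p):=s^n\,\Omega_{X_{s,t}}(sp)(p,\cdot,\dots,\cdot).
\]
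This is zero by \eqref{eq:null}.

\emph{Changing $t$.} Keep $s=1$ and raise $t_1,\dots,t_N$ from $0$ to $1$, one after the other. While $t_j$ moves, the variation is supported in $e_j(B_1)\cup\iota_j(B_1)$. In the coordinates of either ball, the map is $q_j+t_jw_j$ and the variation is $w_j$. The orientations are opposite, so the two contributions to \eqref{eq:grad} cancel.

Altogether, $F(x)=F(X_{1,\mathbf 0})=F(X_{1,\mathbf 1})=F(y)$. \qed

\section{Piecewise flat surfaces}\label{app:flat}
We prove Theorem~\ref{thm:surf}(ii). By Section~\ref{app:pause}, assume that $x=y$ on a closed collar $N$ of $\partial\cM$, which is empty if $\cM$ is closed. If $d\le n$, the linear homotopy from $x$ to $y$ is folding. So let $d>n$.

\emph{A continuous homotopy.} By compactness, finitely many affine subspaces witness the piecewise flatness of $x$ and $y$. Triangulate a cube containing both images, so that its intersection with each of these subspaces is a subcomplex. The $n$-skeleton $Y$ contains both images and is $(n-1)$-connected. The Hurewicz theorem gives $\pi_n(Y)\cong H_n(Y)$.

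By the Hopf--Whitney theorem \citep[Chapter~8]{Spa66}, the only obstruction to a homotopy from $x$ to $y$ in $Y$ relative to $N$ lies in $H^n(\cM,N;\pi_n(Y))\cong H_n(Y)$. It is the class of the difference of the images of a fundamental chain of $\cM$ under $x$ and $y$. Since $\dim Y=n$, this class is a simplicial cycle. Its coefficient at an $n$-simplex is the difference of the local degrees of $x$ and $y$ at a generic point of that simplex. Testing $[x]=[y]$ on a form supported near this point shows that the coefficient is zero.

So there is a continuous homotopy $H:[0,1]\times\cM\to Y$ from $x$ to $y$ that is stationary on $N$. We take it to be stationary near $t=0$ and $t=1$ as well. Then on an open neighbourhood $O$ of $\partial([0,1]\times\cM)$, the map $H$ agrees locally with $x$ or $y$.

\emph{Making it folding.} Cover $[0,1]\times\cM$ by $O$ and the preimages under $H$ of the open stars of the vertices $p$ of $Y$. Take a subordinate smooth partition of unity $\beta_O,(\beta_p)$ with $\beta_O=1$ near the boundary. Then
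\[
\tilde H=\beta_OH+\sum_p\beta_p\,p
\]
is a smooth homotopy from $x$ to $y$ that is stationary near $\partial\cM$. If $(t,u)\in\supp\beta_p$, then $p$ is a vertex of the smallest simplex containing $H(t,u)$. So $\tilde H(t,u)$ lies in that simplex.

Near a point of $O$, the map $H$ takes values in a subcomplex contained in an affine $n$-plane, and hence so does $\tilde H$. Near a point $(t,u)\notin O$ we have $\beta_O=0$, and only those $\beta_p$ with $(t,u)\in\supp\beta_p$ are nonzero. There $\tilde H$ takes values in a single simplex of $Y$. Thus $\tilde H$ is folding, and $F(x)=F(y)$. \qed

\section{Consequences for GPs}
\begin{proof}[Proof of Corollaries~\ref{cor:paths} and~\ref{cor:surf}]
For paths, the triangle inequality gives
\[
d_k(x,y)\le\operatorname{osc}_k(x)+d_k(x\circ\rho,y\circ\rho')+\operatorname{osc}_k(y).
\]
Theorem~\ref{thm:paths} with $F(x)=f_x$ yields Corollary~\ref{cor:paths}(i). If $f$ is invariant, it follows that $f_x$ depends only on $\Phi(x)$. For closed surfaces with $[x]=[y]$, Theorem~\ref{thm:surf}(i) gives $k(x,z)=k(y,z)$ for all $z$, so $d_k(x,y)=0$.

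For the approximation statements, let $\mathcal A$ be the unital algebra generated by the signature coordinates, respectively by the moments. In the first case $\mathcal A$ is their linear span. Let $K$ be compact, and let $\bar K$ be the compact Hausdorff space obtained by identifying points of $K$ that $\mathcal A$ does not separate. We have shown that $f$ descends to a continuous map on $\bar K$.

Its image is compact. So $f$ is uniformly close on $\bar K$ to a finite sum $\sum_ig_i\xi_i$, where the $\xi_i$ are orthonormal elements of the Gaussian space of $f$ and $g_i\in C(\bar K)$. By the Stone--Weierstrass theorem, each $g_i$ is uniformly close to an element of $\mathcal A$. Substituting these elements gives the required GP.
\end{proof}

\end{document}
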